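# Maximal Supercapacitor Storage at High Contrast: Exact Solution of the Electrode Design Problem via a Hardy Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topology optimization produces porous supercapacitor electrodes, but does not tell how much charge the best electrode can hold. We determine this amount for the two-phase steady Poisson–Nernst–Planck model with a blocking current collector and no perimeter penalty. We work in the high-contrast limit, where the electrode is far more polarizable than the electrolyte and excludes ions. The result holds at every voltage, in any Lipschitz cell with a smooth collector.

We prove that a limiting distribution of material and electrolyte potential is attainable if and only if it satisfies a Hardy inequality. The nonconvex design problem thus becomes a linear program, whose dual is a scalar variational problem. For slabs, and for annuli with an outer collector, one ordinary differential equation solves it. In these cells, when the electrode volume is free, the optimal porosity is unique and explicit, while the potentials of optimizing designs converge on no open set.

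## 1 Introduction

A supercapacitor holds its charge in thin double layers, so its electrodes are made porous. Every part of the interface must, however, be tied to the current collector by solid material, and this material takes room from the electrolyte. The basic design questions are how to resolve this competition and how much charge can be stored at best.

Transmission line and porous electrode models [2, 3] approach these questions within a prescribed family of homogenized media. Li, Ji, Zhou and Zhu [1] posed them at the pore scale. They maximize the net ionic charge over all arrangements of electrode and electrolyte, subject to a steady Poisson–Nernst–Planck (PNP) system. They study existence for a phase field regularization and compute local optimizers, which become more intricate as the initial guess is refined. The largest possible charge is left open.

Exact results in optimal design mostly concern objectives that coincide with the energy of the state equation. Such problems have a saddle point structure, exploited by Duffin for cooling fins [4] and by Murat and Tartar for two-phase conductors [5, 6]. Later work covers linear reaction–diffusion devices [7], the $p$-Laplacian energy [8] and several phases [9]. The charge has this structure only for linear ionic response. For other objectives, homogenization gives relaxed problems that are in general nonconvex [6, 10].

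High contrast adds a second difficulty, because limit media may be nonlocal [11]. Camar-Eddine and Seppecher [12] identified all limits of linear diffusion functionals in three dimensions. Their result places no limit on the amount or conductivity of the material, whereas the design problem turns on these limits.

In this work we solve the design problem for a blocking collector, without perimeter penalty, in the limit of high contrast. Let $V$ be the voltage, $\Gamma$ the collector and $\Omega$ the cell, in scaled units. With free electrode volume, the maximal charge converges to

$$
\mathcal Q_*=\inf_{w|_\Gamma=0}\int_\Omega\max\{|\nabla w|^2,G(w)\}\,dx,\qquad
G(w)=\sup_{0<\xi\le V}\Big(1-\frac{w^2}{\xi}\Big)\sinh(V-\xi).
$$

A volume constraint adds one multiplier. The formula follows from our main result, Theorem 2.5, which describes all attainable limits of designs and electrolyte potentials by a Hardy inequality. That description is convex, so it solves the design problem for every continuous objective of the potential in the electrolyte.

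Necessity of the Hardy inequality comes from Picone's classical identity (see [13]). Sufficiency requires a construction. We slit the electrode along the flux lines of an auxiliary linear problem, so that each small porous block has its own insulated lead to the collector. Dividing a conductor into flux tubes goes back to Schmidt's argument for fins (see [14]). Here neighbouring tubes carry different potentials, and we show that such oscillation is unavoidable in slabs and annuli with free volume. The duality argument uses Fan's minimax theorem [15] and the convexity of the Dirichlet integral in $w^2$ [16].

Section 2 sets up the model and characterizes the attainable limits. Section 3 derives the maximal storage. It also bounds the optimum on both sides for the absorbing collector used in [1]. Section 4 gives explicit solutions in the geometries computed in [1], and Section 5 concludes.

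## 2 Model setting

### 2.1 Two-phase model

A *design* is a measurable set $E\subset\Omega$ occupied by the electrode. The electrolyte fills $\Omega\setminus E$ and meets a reservoir of concentration $c^\infty$ at $\Gamma_{\rm in}$. In the notation of [1], put

$$\delta=\epsilon_0/\epsilon_m\in(0,1),\qquad \sigma=e^{-\alpha_0}\in(0,1),$$

and

$$(a,m,D)=(1,\sigma,D_m)\ \text{ in }E,\qquad (a,m,D)=(\delta,1,D_0)\ \text{ in }\Omega\setminus E.$$

Let $u$ be minus the electric potential, and write the concentrations as $c^\infty m\rho_\pm e^{\pm u}$. With $(\epsilon_m/2c^\infty)^{1/2}$ as the unit of length, the steady PNP system of [1] reads

$$
\nabla\cdot(Dm\,e^{\pm u}\nabla\rho_\pm)=0,\qquad \nabla\cdot(a\nabla u)=\tfrac m2(\rho_+e^u-\rho_-e^{-u}). \tag{2.1}
$$

We impose $u=V>0$ on $\Gamma$, and $u=0$, $\rho_\pm=1$ on $\Gamma_{\rm in}$. All fluxes vanish on the rest of the boundary. *High contrast* means $\delta,\sigma\to0$ with $\Omega$ and $V$ fixed. This is the regime $\epsilon_m\gg\epsilon_0$, $\alpha_0\gg1$ for which the model is formulated.

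Except in Section 3.2, the collector is *blocking*: no ions cross $\Gamma$. Testing with $\rho_\pm-1$ then gives $\rho_\pm\equiv1$ for every bounded state. Thus $\nabla\cdot(a\nabla u)=mf(u)$ with $f=\sinh$. We allow more general $f$, such as the steric laws of [17].

**Assumption 2.1.**

**(H1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz domain. The sets $\Gamma,\Gamma_{\rm in}\subset\partial\Omega$ are nonempty, relatively open and have disjoint closures. The collector $\Gamma$ is a $C^\infty$ hypersurface.

**(H2)** $f\in C^\infty([0,V])$ is nondecreasing, $f(0)=0$, and $f>0$ on $(0,V]$.

These assumptions hold throughout. Define

$$g(\xi)=f(V-\xi),\qquad q(\xi)=g(\xi)/\xi,\qquad q(0)=+\infty .$$

Both functions are nonincreasing, and $q(V)=0$. The potential drop $v=V-u$, which we call the *state*, equals $0$ on $\Gamma$ and $V$ on $\Gamma_{\rm in}$. It satisfies

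$$
\int_\Omega a\nabla v\cdot\nabla\varphi\,dx=\int_\Omega m\,g(v)\varphi\,dx \tag{2.2}
$$

for all $\varphi\in H^1(\Omega)$ vanishing on $\Gamma\cup\Gamma_{\rm in}$. The stored charge is

$$Q(E)=\int_\Omega m\,g(v)\,dx .$$

We also use (2.2) for arbitrary measurable coefficients with $\delta\le a\le1$ and $0\le m\le1$. Extend $g$ by constants outside $[0,V]$. Convex minimization then gives a unique solution, and the maximum principle gives $0<v\le V$ in $\Omega$. Testing with $v$ minus a fixed Lipschitz extension of its boundary data yields

$$
\int_\Omega a|\nabla v|^2dx\le C_0, \tag{2.3}
$$

with $C_0$ independent of $a$, $m$ and $\delta$.

At fixed $\delta$, the state depends continuously on $(a,m)\in L^1\times L^1$. The suprema below are therefore unchanged if designs must be smooth, cover $\Gamma$ and avoid $\Gamma_{\rm in}$. They are also the limits of the perimeter-penalized suprema as the weight of the penalty tends to zero.

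### 2.2 Attainability results

Write $H^1_\Gamma=\{w\in H^1(\Omega):w=0\text{ on }\Gamma\}$.

**Lemma 2.2.** *The solution of (2.2) satisfies, for every $w\in H^1_\Gamma$,*

$$
\int_\Omega m\,q(v)w^2dx+\int_\Omega a\Big|\nabla w-\frac wv\nabla v\Big|^2dx\le\int_\Omega a|\nabla w|^2dx. \tag{2.4}
$$

*Proof.* By truncation and Fatou's lemma we may assume that $w$ is bounded. For $\tau>0$ let

$$\Psi(\xi)=\frac{\min\{1,(V-\xi)/\tau\}}{\xi+\tau}.$$

Then $\Psi(V)=0$ and $\Psi'\le-\Psi^2$ on $[0,V]$. The test function $w^2\Psi(v)$ is admissible and gives

$$
\int_\Omega m\,g(v)\Psi(v)w^2\le\int_\Omega a\big(|\nabla w|^2-|\nabla w-w\Psi(v)\nabla v|^2\big).
$$

As $\tau\to0$, $\Psi(v)\to1/v$ on $\{v<V\}$. On $\{v=V\}$, both $g(v)$ and $\nabla v$ vanish almost everywhere. Fatou's lemma gives (2.4). ∎

Let $\mathcal Y$ be the set of nonnegative measures $\nu$ on $\overline\Omega\times[0,V]$ whose first marginal is $(1-\theta_\nu)\,dx$ with $0\le\theta_\nu\le1$. The function $\theta_\nu$ is the local electrode fraction. The set $\mathcal Y$ is convex, and it is compact and metrizable for weak* convergence. Since the marginals are bounded by $dx$, the map $\nu\mapsto\int\varphi(x)\psi(\xi)\,d\nu$ is continuous for $\varphi\in L^1(\Omega)$ and continuous $\psi$.

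For functions $\theta:\Omega\to[0,1]$ and $b:\Omega\to[0,V]$, define $\nu[\theta,b]\in\mathcal Y$ by

$$\int J\,d\nu[\theta,b]=\int_\Omega(1-\theta)J(x,b(x))\,dx .$$

A design $E$ with state $v$ is represented by $\nu_E=\nu[1_E,v]$. This measure records where the electrolyte is and what potential it has.

Finally, let $\mathcal H$ be the set of $\nu\in\mathcal Y$ satisfying the Hardy inequality

$$
\int q(\xi)\,w(x)^2\,d\nu\le\int_\Omega\theta_\nu|\nabla w|^2dx\qquad\forall w\in H^1_\Gamma. \tag{2.5}
$$

The continuous functions $q_\tau(\xi)=g(\xi)/(\xi+\tau)$ increase to $q$ as $\tau\downarrow0$. Hence $\mathcal H$ is convex and compact.

We shall prove that $\mathcal H$ is exactly the set of limits of designs. The first task is to turn (2.5) into a smooth flow.

Let $\theta,b\in C^\infty(\overline\Omega)$ satisfy $0<\theta<1$ and $0<b<V$. Let $K\subset\Omega$ be compact with $|\partial K|=0$. We call $(\theta,b,K)$ a *regular profile* if there are a smooth domain $U$, with $K\subset U\subset\Omega$ and $\overline U\subset\Omega\cup\Gamma$, and a function $0\le w\in C^\infty(\overline U)$, such that $\mathbf j=\theta\nabla w$ and $s=-\nabla\cdot\mathbf j$ satisfy

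$$
\begin{gathered}
s\ge1\ \text{ in }U,\qquad s\ge1+(1-\theta)q(b)w\ \text{ on }K,\\
\mathbf j\cdot\mathbf n\le0\ \text{ on }\partial U,\qquad S:=\{\mathbf j\cdot\mathbf n<0\}\subset\Gamma .
\end{gathered}\tag{2.6}
$$

Here $\mathbf n$ is the outer normal of $U$.

**Lemma 2.3.** *Every $\nu\in\mathcal H$ is a limit of measures $1_K\,\nu[\theta,b]$ given by regular profiles.*

*Proof.* *Step 1 (Make the inequality strict).* For small $\eta>0$, push $\nu$ forward by $\xi\mapsto\max\{\xi,\eta\}$ and multiply it by $1-\eta$. The resulting measures tend to $\nu$ as $\eta\to0$, so it suffices to treat one of them. We call it $\nu$ again.

Now $\theta:=\theta_\nu\ge\eta$, the first marginal of $q\nu$ has a bounded density $\omega$, and

$$
\int_\Omega\omega\varphi^2\le\int_\Omega(\theta-\eta)|\nabla\varphi|^2\qquad\forall\varphi\in H^1_\Gamma. \tag{2.7}
$$

Disintegrate $\nu=(1-\theta)dx\otimes\nu_x$, with probability measures $\nu_x$ on $[\eta,V]$. Choose smooth $\theta_k\to\theta$ a.e. with $\eta/2\le\theta_k<1$. Choose smooth $b_k$ with $\eta/2\le b_k<V$ that generate the Young measure $(\nu_x)$; mollified step functions on fine partitions will do. Then

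$$\nu[\theta_k,b_k]\to\nu,\qquad \omega_k:=(1-\theta_k)q(b_k)\overset*\rightharpoonup\omega\ \text{ in }L^\infty .$$

It remains to show that, for each fixed $K$, the profile $(\theta_k,b_k,K)$ is regular for large $k$.

*Step 2 (Pass to a smooth Robin problem).* The set $\Omega\cup\Gamma$ is a connected smooth manifold with boundary. Exhausting it and rounding corners gives connected smooth domains $U_k\subset\Omega$ with $\overline{U_k}\subset\Omega\cup\Gamma$. They eventually coincide with $\Omega$ near each compact subset of $\Omega\cup\Gamma$.

Take smooth $\beta_k\ge0$ on $\partial U_k$, supported in $\Gamma$ and tending to infinity locally uniformly on $\Gamma$. Fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $K$. We claim that, for large $k$,

$$
\int_{U_k}\theta_k|\nabla\varphi|^2+\int_{\partial U_k}\beta_k\varphi^2>\int_{U_k}\zeta\omega_k\varphi^2\qquad\forall\varphi\in H^1(U_k)\setminus\{0\}. \tag{2.8}
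$$

Otherwise there are $\varphi_k$, along a subsequence, for which the right side equals $1$ and the left side is at most $1$. By the Poincaré inequality with a boundary term, they are bounded in $H^1(U_l)$ for each large fixed $l$. A diagonal weak limit $\varphi$ has zero trace on $\Gamma$. Lower semicontinuity and strong local $L^2$ convergence give

$$\int_\Omega\theta|\nabla\varphi|^2\le1=\int_\Omega\zeta\omega\varphi^2 .$$

Since $\Omega$ is Lipschitz and $\nabla\varphi\in L^2(\Omega)$, we have $0\ne\varphi\in H^1_\Gamma$. This contradicts (2.7).

*Step 3 (Solve it).* By (2.8) and Rellich's theorem, the problem

$$-\nabla\cdot(\theta_k\nabla w)=\zeta\omega_kw+1\ \text{ in }U_k,\qquad\theta_k\partial_{\mathbf n}w+\beta_kw=0\ \text{ on }\partial U_k$$

is coercive. Its solution is smooth on $\overline{U_k}$, and testing with its negative part gives $w\ge0$. All conditions in (2.6) follow. ∎

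We next cut the flow into *fingers*. A finger consists of a trunk $T$, which starts on the collector, and a small head $P$. The trunk is sized so that its conductance is $q(b)|P|$. A head with drop $v$ holds the charge $g(v)|P|$, so the flux balance $q(b)v=g(v)$ will force $v=b$. Condition (2.6) ensures that there is room for all the trunks.

**Lemma 2.4.** *Let $(\theta,b,K)$ be a regular profile and let $\varepsilon>0$. There are a set $K'\subset K$ with $|K\setminus K'|<\varepsilon$ and a constant $C$ such that, for every small $h>0$, there is a finite family of fingers with the following properties.*

*Each finger consists of disjoint open sets $T,P\subset\Omega$ with null boundaries, and $P$ lies within distance $Ch$ of a point $x_P\in K$. The sets $\overline{T\cup P}$ are pairwise disjoint and contained in $\Omega\cup\Gamma$. As $h\to0$,*

$$\sum_P1_P\overset*\rightharpoonup(1-\theta)1_{K'}. \tag{2.9}$$

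*Put $q_P=q(b(x_P))$. Every $v\in H^1_\Gamma$, with mean $\bar v$ on $P$, satisfies*

$$\|v-\bar v\|_{L^2(P)}\le Ch\|\nabla v\|_{L^2(P)}, \tag{2.10}$$

$$(q_P|P|)^{1/2}|\bar v|\le(1+Ch)\|\nabla v\|_{L^2(T)}+Ch^{1/2}\|\nabla v\|_{L^2(P)}. \tag{2.11}$$

*On a neighbourhood of $\overline{T\cup P}$ in $\overline\Omega$ there is a Lipschitz function $0\le\varphi_P\le1$, equal to $0$ on $\Gamma$ and to $1$ on $P$, with*

$$\int_T|\nabla\varphi_P|^2\le(1+Ch)\,q_P|P|. \tag{2.12}$$

*Proof.* *Step 1 (Flow coordinates).* Let $X(t,y)$ be the trajectory of $\mathbf j$ starting at $y\in S$. If $\varrho$ is a smooth defining function of $U$, positive inside, then (2.6) gives $\mathbf j\cdot\nabla\varrho\ge-C\varrho$. The trajectory therefore enters $U$ and stays there for all $t>0$. Consequently $X$ is injective on $[0,\infty)\times S$, and $\mathbf j\neq0$ on its image.

The Jacobian $I$ of $X$ satisfies

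$$I(0,y)=|\mathbf j\cdot\mathbf n|,\qquad\partial_tI=-sI .$$

Since $s\ge1$, $I$ tends to zero as $t\to\infty$. By the divergence theorem,

$$\int_{X((0,\infty)\times S)}s\,dx=\int_S|\mathbf j\cdot\mathbf n|=\int_Us\,dx .$$

Thus the image of $X$ has full measure in $U$.

Choose $t_*<\infty$ and finitely many disjoint coordinate cubes $Y\Subset S$ such that the boxes $X((0,t_*)\times Y)$ cover $K$ up to measure less than $\varepsilon$. Let $K'$ be the covered part. We treat each box separately, identify $Y$ with a cube in $\mathbb R^{d-1}$, and absorb the surface element into $I$.

*Step 2 (Define the fingers).* On each lattice cube $y^0+h(0,1)^{d-1}\subset Y$ write $y=y^0+h(z,z')$ with $z\in(0,1)$. The variable $z'$ is absent when $d=2$. Denote values along the trajectory $X(t,y^0)$ by $\theta(t)$, $I(t)$, $w(t)$, and so on. Introduce the stream coordinate

$$\lambda=z\,I(t)/\theta(t).$$

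Put $t_i=ih$, $I_i=I(t_i)$ and $x_i=X(t_i,y^0)$. For each $i$ with $x_i\in K$ and $t_{i+1}\le t_*$, set

$$
R_i=w(t_i)-w(0)=\int_0^{t_i}\frac{|\mathbf j|^2}{\theta}\,dt,\qquad
\iota_i=h\,I_i\,(1-\theta(t_i))\,q(b(x_i))\,R_i .
$$

Because $K$ is at positive distance from $\Gamma$, we have $R_i\ge c$ and $ch\le\iota_i\le Ch$ for some $c>0$. Because $R_i\le w(t_i)$, condition (2.6) gives, for small $h$,

$$
I_i-I_{i+1}=hI_is(t_i)+O(h^2)\ge\iota_i+hI_i+O(h^2)>\iota_i. \tag{2.13}
$$

Restrict $z'$ to $(h,1-h)^{d-2}$ and define, with $x_{P_i}=x_i$,

$$
\begin{aligned}
T_i&=\{0<t<t_i,\ \ I_i-\iota_i<\lambda<I_i\},\\
P_i&=\{t_i<t<t_{i+1}-h^2,\ \ \lambda>I_i-\iota_i,\ \ z<1-h\}.
\end{aligned}
$$

On $T_i$ we have $z<\theta(t)<1-h$. So the closure of each finger avoids the lateral boundary of its column. Moreover, the end face $\Sigma_i=\overline{T_i}\cap\{t=t_i\}$ is part of the bottom face of $P_i$.

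To check disjointness, let $i<i'$. The closure of finger $i$ lies in $\{t<t_{i+1}\}$ and, by (2.13), in $\{\lambda>I_{i+1}\}$. Where $t<t_{i+1}$, the closure of finger $i'$ lies in $\{\lambda\le I_{i+1}\}$. The two closures are therefore disjoint.

On $P_i$, the lower limit of $z$ is $\theta(t_i)+O(h)$. Thus $P_i$ fills the fraction $1-\theta(t_i)+O(h)$ of its lattice cell, which proves (2.9). It also gives

$$
q_{P_i}|P_i|=(1+O(h))\,h^{d-1}\iota_i/R_i. \tag{2.14}
$$

*Step 3 (Estimates).* We drop the index $i$ from the sets. In the variables $((t-t_i)/h,z,z')$, the heads are uniformly bi-Lipschitz to the unit cube. The Poincaré inequality gives (2.10).

In the same variables, $\Sigma$ has measure at least $ch$. Write $\langle\cdot\rangle_\Sigma$ for the average over $\Sigma$ in $(z,z')$. The trace inequality gives

$$
\langle|v-\bar v|^2\rangle_\Sigma\le\frac{Ch}{|P|}\int_P|\nabla v|^2. \tag{2.15}
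$$

On $T$ the volume element is

$$dx=(1+O(h))\,h^{d-1}\theta(t)\,dt\,d\lambda\,dz' .$$

The curves of constant $(\lambda,z')$ start on $\Gamma$ and have speed $(1+O(h))|\mathbf j(t)|$. On almost every such curve, the Cauchy–Schwarz inequality yields

$$|v|^2\big|_{t=t_i}\le(1+Ch)\,R_i\int_0^{t_i}\theta(t)|\nabla v|^2dt .$$

Integrating in $(\lambda,z')$ and using (2.14), we obtain

$$q_P|P|\,\langle v^2\rangle_\Sigma\le(1+Ch)\int_T|\nabla v|^2 .$$

Together with (2.15), this proves (2.11).

Finally, let $\varphi_P$ be the truncation to $[0,1]$ of

$$\frac{w-w(0)-C_1h}{R_i-2C_1h}.$$

It is defined near the closed finger, since $U$ and $\Omega$ coincide near $S$. For a large fixed $C_1$, it vanishes near the base of $T$ and equals $1$ on $P$. As $\int_0^{t_i}\theta|\nabla w|^2dt=R_i$, its Dirichlet integral on $T$ is at most $(1+Ch)h^{d-1}\iota_i/R_i$. By (2.14), this is (2.12). ∎

We use one standard fact from homogenization [6, Chapters 1–2]. For $0<\eta<1$, the Hashin–Shtrikman coated spheres provide designs with $1_{E_k}\overset*\rightharpoonup\eta$ whose coefficients $a$ H-converge to the constant

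$$
1-\frac{d(1-\eta)(1-\delta)}{d-\eta(1-\delta)}\ \ge\ \frac{(d-1)\eta}{d-\eta}\ \ge\ \frac\eta2. \tag{2.16}
$$

H-convergence is local and independent of boundary conditions. It is also unaffected by changes on sets of vanishing measure.

**Theorem 2.5.** *Let $\delta_n,\sigma_n\to0$ at arbitrary rates, and compute the state of $E_n$ with these parameters.*

1. *For any designs $E_n$, every limit point of $\nu_{E_n}$ belongs to $\mathcal H$.*
2. *For every $\nu\in\mathcal H$ there are designs with $\nu_{E_n}\to\nu$. If $M=\int_\Omega\theta_\nu\in(0,|\Omega|)$, they can be chosen with $|E_n|=M$.*

*Proof.* *Step 1 (Necessity).* Lemma 2.2 gives

$$\int q_\tau w^2\,d\nu_{E_n}\le\int_\Omega(1_{E_n}+\delta_n)|\nabla w|^2 .$$

Letting $n\to\infty$ and then $\tau\to0$ proves the first assertion.

*Step 2 (Assemble an electrode).* Take a regular profile and the fingers of Lemma 2.4. Surround each closed finger $F=\overline{T\cup P}$ by a sleeve

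$$N=\{x\in\Omega:0<\operatorname{dist}(x,F)<\ell\}.$$

Choose $\ell=\ell(h)$ so small that $|N|\le h|P|$. We also require the closed $\ell$-neighbourhoods of the fingers in $\overline\Omega$ to be disjoint, to miss $\partial\Omega\setminus\Gamma$, and to lie in the domains of the functions $\varphi_P$.

Fill the sleeves with electrolyte and the heads with the composite (2.16) of electrode fraction $\eta=\sqrt h$. Fill everything else, including the trunks, with electrode. In the heads we then have $a\ge\sqrt h/2$ and $m=1-\eta+\eta\sigma_n$. Let $\vartheta$ be the local electrode fraction of this medium and $v=v_n$ its state.

For fixed $n$, the measure $\nu[\vartheta,v]$ is a limit of measures $\nu_E$ with $|E|=\int\vartheta$. Indeed, approximate the composite by designs. Their states are bounded in $H^1$, so a subsequence converges strongly in $L^2$. The right sides of (2.2) then converge weakly in $L^2$, and H-convergence and uniqueness identify the limit as $v$. It therefore suffices to work with $\nu[\vartheta,v]$.

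*Step 3 (Compute the potential in a head).* Fix a finger and put $\zeta=(1-\operatorname{dist}(\cdot,F)/\ell)_+$. Below, $C$ is independent of $h$ and $n$, and $n$ is large depending on $h$. By (2.3),

$$\delta_n\|\nabla v\|_{L^2(N)}\le(C_0\delta_n)^{1/2}\to0 .$$

Test (2.2) with $\zeta v$. Since $m=\sigma_n$ on $T$ and $|N|\le h|P|$, we get

$$
\mathcal E:=\int_{T\cup P}a|\nabla v|^2\le\int_Pg(v)v+Ch|P| .
$$

In particular $\|\nabla v\|_{L^2(P)}^2\le Ch^{-1/2}|P|$. By (2.10),

$$
\int_P|v-\bar v|\le Ch^{3/4}|P|,\qquad\mathcal E\le|P|\big(g(\bar v)\bar v+Ch^{3/4}\big). \tag{2.17}
$$

Inserting these bounds into (2.11) gives

$$
\bar v\,\big(q_P\bar v-g(\bar v)\big)\le Ch^{1/4}. \tag{2.18}
$$

Next test (2.2) with $\zeta\varphi_P$. By (2.12),

$$(1-\sqrt h)\int_Pg(v)\le\mathcal E^{1/2}\big((1+Ch)q_P|P|\big)^{1/2}+h|P| .$$

Using (2.17) and squaring, we obtain

$$
g(\bar v)\,\big(g(\bar v)-q_P\bar v\big)\le Ch^{1/2}. \tag{2.19}
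$$

The function $\xi\mapsto q_P\xi-g(\xi)$ vanishes at $b(x_P)$ and has slope at least $q_P$. The quantities $b$, $g(b)$ and $q(b)$ have positive lower bounds on $K$. Apply (2.18) if $\bar v\ge b(x_P)$, and (2.19) otherwise. In both cases $|\bar v-b(x_P)|\le Ch^{1/4}$, and hence

$$
\int_P|v-b|\le Ch^{1/4}|P|. \tag{2.20}
$$

This estimate does not depend on the material outside $F\cup N$.

*Step 4 (Pass to the limit).* The sleeves have total volume at most $h|\Omega|$. By (2.9) and (2.20),

$$\lim_{h\to0}\limsup_{n\to\infty}\operatorname{dist}\big(\nu[\vartheta,v_n],\,1_{K'}\nu[\theta,b]\big)=0 .$$

With Lemma 2.3, this shows that any neighbourhood of any $\nu\in\mathcal H$ contains the measures $\nu[\vartheta,v_n]$ of some finger structure for all large $n$. A diagonal choice gives $\nu_{E_n}\to\nu$.

To prescribe the volume, apply the construction to

$$(1-\tau)\nu+\tau\,\nu[0,V],$$

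which lies in $\mathcal H$ because $q(V)=0$. For small $\tau$ we obtain structures with $(1-2\tau)M<\int\vartheta<M$. Replace the composite by electrode in one head after another, the last one only partly, until the volume equals $M$. This is possible because $M<|\Omega|$. The altered heads have total volume $O(\tau)+O(h^d)$, and (2.20) persists in all the others. Letting $\tau\to0$ in the diagonal choice completes the proof. ∎

## 3 Maximal storage

### 3.1 Duality

For $J\in C(\overline\Omega\times[0,V])$, define the bounded function

$$G_J(x,w)=\sup_{0<\xi\le V}\{J(x,\xi)-w^2q(\xi)\}.$$

**Theorem 3.1.** *For $0<M<|\Omega|$,*

$$
\begin{aligned}
\lim_{\delta,\sigma\to0}\ \sup_{|E|=M}\int_{\Omega\setminus E}J(x,v)\,dx
&=\max\Big\{\int J\,d\nu:\ \nu\in\mathcal H,\ \int_\Omega\theta_\nu=M\Big\}\\
&=\inf_{w\in H^1_\Gamma,\ \mu\in\mathbb R}\Big\{\mu M+\int_\Omega\max\{|\nabla w|^2-\mu,\ G_J(x,w)\}\,dx\Big\}.
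\end{aligned}\tag{3.1}
$$

*Without the volume constraint, the same identities hold with $\mu=0$.*

*Proof.* The first equality follows from Theorem 2.5 and the compactness of $\mathcal Y$. For the second, put

$$
\Phi(\theta,w)=\int_\Omega\theta|\nabla w|^2+(1-\theta)G_J(x,w)\,dx,\qquad
\Pi(w)=\max_{0\le\theta\le1,\ \int\theta=M}\Phi(\theta,w).
$$

By the bathtub principle, the last expression in (3.1) is $\inf_w\Pi(w)$.

*Step 1 (Weak duality).* A measure $\nu\in\mathcal H$ gives no mass to $\{\xi=0\}$. Integrating $J\le G_J+w^2q$ and using (2.5) gives $\int J\,d\nu\le\Phi(\theta_\nu,w)\le\Pi(w)$.

*Step 2 (Absence of a gap).* On the compact convex set $\mathcal Y_M=\{\nu\in\mathcal Y:\int\theta_\nu=M\}$ consider

$$\mathcal L_\tau(\nu,w)=\int(J-q_\tau w^2)\,d\nu+\int_\Omega\theta_\nu|\nabla w|^2 .$$

It is continuous and affine in $\nu$. Given $w_0,w_1\in H^1_\Gamma$ and $t\in[0,1]$, the function $w_t=((1-t)w_0^2+tw_1^2)^{1/2}$ belongs to $H^1_\Gamma$ and satisfies

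$$|\nabla w_t|^2\le(1-t)|\nabla w_0|^2+t|\nabla w_1|^2 .$$

Hence $\mathcal L_\tau(\cdot,w_t)\le(1-t)\mathcal L_\tau(\cdot,w_0)+t\mathcal L_\tau(\cdot,w_1)$. Under these conditions, Fan's theorem [15] states that

$$\max_\nu\inf_w\mathcal L_\tau=\inf_w\max_\nu\mathcal L_\tau .$$

The right side is at least $\inf\Pi$. To see this, take $\nu=\nu[\theta,b]$ with a measurable $b$ that nearly attains the supremum defining $G_J$, and use $q_\tau\le q$.

On the left, scaling $w$ shows that $\inf_w\mathcal L_\tau(\nu,w)$ equals $\int J\,d\nu$ if (2.5) holds with $q_\tau$ in place of $q$. Otherwise it equals $-\infty$. So some $\nu_\tau\in\mathcal Y_M$ satisfies (2.5) with $q_\tau$ and has $\int J\,d\nu_\tau\ge\inf\Pi$. Since $q_\tau\uparrow q$, any limit point of $\nu_\tau$ as $\tau\to0$ belongs to $\mathcal H$ and attains $\inf\Pi$.

The unconstrained case is identical, with $\mathcal Y$ in place of $\mathcal Y_M$. ∎

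For the charge we take $J=g$, so that $G_J$ becomes

$$
G(w)=\sup_{0<\xi\le V}\Big(1-\frac{w^2}\xi\Big)f(V-\xi).
$$

This function is continuous and nonincreasing in $|w|$. It is positive for $|w|<\sqrt V$ and zero otherwise. Denote the value (3.1) by $\mathcal Q(M)$, and the unconstrained value by $\mathcal Q_*$.

**Corollary 3.2.** *As $\delta,\sigma\to0$, we have $\sup_{|E|=M}Q(E)\to\mathcal Q(M)$ and $\sup_EQ(E)\to\mathcal Q_*$. At any finite contrast, a design of volume $M=\bar\theta|\Omega|$, $0<\bar\theta<1$, satisfies*

$$Q(E)\le\Big(1+\max\Big\{\frac\delta{\bar\theta},\frac\sigma{1-\bar\theta}\Big\}\Big)\mathcal Q(M).$$

*For arbitrary coefficients in (2.2), the charge is at most $\|a+m\|_{L^\infty}\,\mathcal Q_*$.*

*Proof.* The charge inside $E$ is $O(\sigma)$, so the limits follow from Theorem 3.1. Rearranging (2.4) gives

$$
\int_\Omega\big(a|\nabla w|^2+mG(w)\big)-Q\ \ge\ \int_\Omega a\Big|\nabla w-\frac wv\nabla v\Big|^2+\int_\Omega m\big(G(w)-g(v)+w^2q(v)\big). \tag{3.2}
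$$

Both integrands on the right are nonnegative. Taking the infimum over $w$ proves the last assertion.

For a design, (3.2) gives

$$Q(E)\le\Phi(1_E,w)+\delta\int_\Omega|\nabla w|^2+\sigma\int_\Omega G(w).$$

The last two terms together are at most $\max\{\delta/\bar\theta,\sigma/(1-\bar\theta)\}\,\Phi(\bar\theta,w)$. Both values of $\Phi$ are at most $\Pi(w)$, and $\inf\Pi=\mathcal Q(M)$. ∎

The last bound covers the phase fields $0\le\phi\le1$ of [1], for which $a=1-(1-\delta)\phi^p$ and $m=e^{-\alpha_0(1-\phi)}$. If $\alpha_0\ge2p$, then $m\le\phi^p$ wherever $\phi\ge1/2$. It follows that $a+m\le1+\delta+e^{-\alpha_0/2}$. With free volume, intermediate phases therefore cannot improve on $\mathcal Q_*$ in the limit.

### 3.2 Absorbing collector

The model in [1] sets the concentrations to zero on $\Gamma$, which allows a leakage current. The next result shows that this changes the limiting optimum by an amount bounded independently of the voltage. For comparison, $\mathcal Q_*$ grows like $e^{V/2}$ in Example 1 below.

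**Theorem 3.3.** *Let $f=\sinh$. Let $(\tilde u,\rho_\pm)$ be a bounded weak solution of (2.1) with $\rho_\pm=0$ on $\Gamma$, and let $\tilde Q$ be its net charge. Then*

$$
Q(E)-\frac{e^V}2\int_\Omega m(1-\rho_+)\ \le\ \tilde Q\ \le\ Q(E)+\frac{|\Omega|}2. \tag{3.3}
$$

*Take the supremum of $\tilde Q$ over all such solutions and all designs of volume $M\in(0,|\Omega|)$. If first $D_m/D_0\to0$ and then $\delta,\sigma\to0$, its upper and lower limits lie in $[\mathcal Q(M),\mathcal Q(M)+|\Omega|/2]$. With free volume, the same holds with $\mathcal Q_*$.*

*Proof.* The maximum principle gives $0\le\rho_\pm\le1$. Let $u\in[0,V]$ be the potential for the blocking collector. Write $c=m\sinh u$ and $\tilde c$ for the two charge densities, so that

$$\nabla\cdot(a\nabla(\tilde u-u))=\tilde c-c .$$

Testing with $\min\{(\tilde u-u)_\pm/\tau,1\}$ and letting $\tau\to0$ gives

$$\int_{\{\tilde u>u\}}(\tilde c-c)\le0\le\int_{\{\tilde u<u\}}(\tilde c-c).$$

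On $\{\tilde u\le u\}$ we have $\tilde c-c\le\frac m2e^{-u}\le\frac12$. On $\{\tilde u\ge u\}$ we have $\tilde c-c\ge-\frac m2(1-\rho_+)e^V$. This proves (3.3), and with it the upper limit.

For the lower limit, fix $\delta$, $\sigma$ and a nearly optimal $E$. After an arbitrarily small change that preserves its volume, we may assume that $\Omega\setminus E$ is open, connected and at positive distance from $\Gamma$. We may also assume that it contains a one-sided neighbourhood of a point of $\Gamma_{\rm in}$.

We have $\tilde c\ge-\frac12$ on $\{\tilde u>V\}$ and $\tilde c\le\frac12$ on $\{\tilde u<0\}$. Stampacchia's estimate therefore gives $|\tilde u|\le V+C/\delta$, for any $\rho_\pm$ with values in $[0,1]$. This bound also yields existence of bounded solutions, by the usual Schauder argument [18].

Compare $\rho_+$, in its weighted Dirichlet principle, with a Lipschitz function equal to $0$ on $\Gamma$ and to $1$ on $\Gamma_{\rm in}\cup(\Omega\setminus E)$. This gives

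$$\int_{\Omega\setminus E}|\nabla\rho_+|^2\le C\,D_m/D_0,$$

with $C$ independent of the diffusivities. By connectedness and the boundary condition, $\rho_+\to1$ in $L^1(\Omega\setminus E)$. So (3.3) gives $\liminf\tilde Q\ge Q(E)-\sigma e^V|\Omega|/2$, and Corollary 3.2 concludes the proof. ∎

## 4 Explicit examples

### 4.1 Maximal charge in slabs and annuli

Let $\mathbf e$ be the inner normal of $\Gamma$. We call $\Omega$ a *layered cell* if $(r,y)\mapsto y+r\mathbf e(y)$ is a smooth embedding of $[0,L]\times\Gamma$ that maps $(0,L)\times\Gamma$ onto $\Omega$, and its Jacobian $A(r,y)$ is nonincreasing in the depth $r$.

Slabs have $A=1$. Annuli and cylindrical shells with the collector at the outer radius $R$ have $A=1-r/R$. These are the shapes computed in [1].

For $\mu\in\mathbb R$ put $G_\mu=(G+\mu)_+$, and let $W_\mu$ solve

$$
W_\mu'=\sqrt{G_\mu(W_\mu)},\qquad W_\mu(0)=0. \tag{4.1}
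$$

The solution is unique because the right side is nonincreasing. Write $W=W_0$.

**Theorem 4.1.** *In a layered cell,*

$$
\mathcal Q_*=\int_\Omega G(W(r))\,dx,\qquad
\mathcal Q(M)=\inf_{\mu\in\mathbb R}\Big\{\int_\Omega G_\mu(W_\mu(r))\,dx-\mu(|\Omega|-M)\Big\}.
$$

*Proof.* We have $\max\{|\nabla w|^2-\mu,G\}=\max\{|\nabla w|^2,G_\mu\}-\mu$ and $|\nabla r|=1$. It thus suffices to show that $W_\mu(r)$ minimizes $\int_\Omega\max\{|\nabla w|^2,G_\mu(w)\}$. We may assume $w\ge0$.

On each normal ray, $A$ is a positive superposition of indicators of intervals $(0,l)$ with $l\le L$. So it is enough to prove that

$$
\int_0^l\max\{w'^2,G_\mu(w)\}\,dr\ge\int_0^lG_\mu(W_\mu)\,dr \tag{4.2}
$$

for absolutely continuous $w\ge0$ with $w(0)=0$.

Let $G_1=G_\mu(\max_{[0,l]}w)$ and $\kappa=(G_\mu-G_1)_+/\sqrt{G_\mu}$, with $\kappa=0$ where $G_\mu=0$. Treating the cases $w'^2\le G_\mu(w)$ and $w'^2>G_\mu(w)$ separately, we find

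$$\max\{w'^2,G_\mu(w)\}\ge G_1+\kappa(w)|w'| .$$

Since $\kappa$ vanishes beyond $\max w$,

$$\int_0^l\kappa(w)|w'|\ge\int_0^\infty\kappa\ge\int_0^l\kappa(W_\mu)W_\mu'=\int_0^l\big(G_\mu(W_\mu)-G_1\big)_+ .$$

Adding $lG_1$ proves (4.2). ∎

**Example 1 (Slab).** For a slab, Theorem 4.1 and (4.1) give

$$\mathcal Q_*=|\Gamma|\int_0^{W(L)}\sqrt{G(w)}\,dw .$$

We compare this with a graded porous electrode, described by

$$-(a(r)v')'=(1-\theta(r))\,g(v),\qquad v(0)=0,\qquad (av')(L)=0 .$$

Here $0<a\le\theta$, which is the arithmetic mean bound at infinite contrast. The flux $av'$ is nonnegative and satisfies

$$-\tfrac12\big((av')^2\big)'=a(1-\theta)g(v)v'\le\tfrac14g(v)v' .$$

Every such electrode therefore stores at most

$$Q_{\rm gr}=|\Gamma|\Big(\frac12\int_0^Vf\Big)^{1/2}.$$

Uniform porosity $1/2$ approaches this value as $L\to\infty$. For $f=\sinh$ it equals $|\Gamma|\sinh(V/2)$.

Now let $f=\sinh$ and $V\to\infty$ with $L$ fixed. Then $W(L)\to\infty$, and $G/\sinh V$ converges from below to

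$$G_\infty(w)=\sup_{\xi>0}e^{-\xi}(1-w^2/\xi).$$

At the maximizer, $w^2=\xi^2/(1+\xi)$ and $G_\infty=e^{-\xi}/(1+\xi)$. Dominated convergence gives

$$
\frac{\mathcal Q_*}{|\Gamma|\sinh(V/2)}\longrightarrow\frac1{\sqrt2}\int_0^\infty e^{-\xi/2}\frac{\xi+2}{(\xi+1)^2}\,d\xi=1.033\ldots
$$

At high contrast and high voltage, the best structure thus beats every graded electrode. In this limit, no structure exceeds $Q_{\rm gr}$ by more than $3.4\%$, however large its interface.

**Example 2 (Steric saturation).** In a slab, take the law of [17],

$$f(u)=\frac{\sinh u}{1-\varkappa+\varkappa\cosh u},\qquad0<\varkappa\le1 .$$

As $L\to\infty$, $W(L)\to\sqrt V$. As $V\to\infty$, $G(t\sqrt V)\to(1-t^2)/\varkappa$ boundedly for $0\le t\le1$. Taking the limits in this order gives $\mathcal Q_*/Q_{\rm gr}\to\pi/(2\sqrt2)=1.11\ldots$

### 4.2 Structure of optimal electrodes

Let $f=\sinh$ and $0<w<\sqrt V$. The function $\xi\mapsto(1-w^2/\xi)g(\xi)$ is positive exactly on $(w^2,V)$ and is strictly log-concave there. Its unique maximizer $B=B(w)$ is determined by

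$$w^2=\frac{B^2}{B+\tanh(V-B)} .$$

The right side has positive derivative in $B$, so $B$ is smooth and $B'>0$. Moreover,

$$
G'(w)=-2w\,q(B),\qquad\gamma(w):=\frac{B}w=\big(B+\tanh(V-B)\big)^{1/2},\qquad\gamma'>0. \tag{4.3}
$$

From $g(\xi)\le C(V-\xi)$ we get $G(w)\le C(\sqrt V-w)^2$. Hence $0<W(r)<\sqrt V$ for all $r>0$. Define

$$
\theta_*(r,y)=-\frac1{2A(r,y)\,G(W(r))}\int_r^LA(t,y)\,\frac{d}{dt}G(W(t))\,dt .
$$

Since $A$ is nonincreasing, for $0<r<L$ we have

$$0<\theta_*\le\frac12\Big(1-\frac{G(W(L))}{G(W(r))}\Big)<\frac12 .$$

The middle inequality is an equality for a slab.

**Theorem 4.2.** *Let $\Omega$ be a layered cell and $f=\sinh$. Let $\delta_n,\sigma_n\to0$, and let $E_n$ be any designs with $Q(E_n)\to\mathcal Q_*$. Then*

$$\nu_{E_n}\to\nu[\theta_*,B(W(r))],\qquad\text{and in particular}\qquad1_{E_n}\overset*\rightharpoonup\theta_* .$$

*Nevertheless, no subsequence of the states $v_n$ converges in $L^1(O)$ on any nonempty open set $O\subset\Omega$.*

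*Proof.* *Step 1 (Potential in the electrolyte).* Put $w=W(r)$. Since $|\nabla w|^2=G(w)$, we have $\Phi(\theta,w)=\mathcal Q_*$ for every $\theta$. The left side of (3.2) therefore tends to zero, and so do both terms on its right.

Let $\nu$ be a limit point of $\nu_{E_n}$ and put $\theta=\theta_\nu$. The function $G(w(x))-g(\xi)+w(x)^2q(\xi)$ is nonnegative and lower semicontinuous on $\Omega\times[0,V]$. It vanishes only at $\xi=B(w(x))$. Hence $\nu=\nu[\theta,B(w)]$.

*Step 2 (Porosity).* Applying (3.2) to an arbitrary $\tilde w\in H^1_\Gamma$ gives $\mathcal Q_*\le\Phi(\theta,\tilde w)$. So $w$ minimizes $\Phi(\theta,\cdot)$. Since $W''=G'(W)/2$, its Euler–Lagrange equation is

$$
\int_\Omega\theta\nabla w\cdot\nabla\varphi=\int_\Omega(1-\theta)\,w\,q(B(w))\,\varphi=-\int_\Omega(1-\theta)W''\varphi \tag{4.4}
$$

for $\varphi\in C^1_c((0,L]\times\Gamma)$. Taking $\varphi=W'\chi$ yields

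$$\iint\theta W'^2A\,\partial_r\chi\,dr\,dy=-\iint W'W''A\,\chi\,dr\,dy .$$

Thus $\partial_r(\theta AG(W))=\frac12A\,\partial_rG(W)$, and $\theta AG(W)$ vanishes at $r=L$. This gives $\theta=\theta_*$. The limit point is unique, so the whole sequence converges.

*Step 3 (Absence of a macroscopic potential).* Suppose that a subsequence of $v_n$ converges in $L^1(O)$. We may assume $O\Subset\Omega$. Since $\theta_*<1$, Step 1 identifies the limit as $B(w)$.

The first term on the right of (3.2) tends to zero, and $v_n/w$ is bounded on $O$. Therefore

$$a_n\nabla v_n-a_n\frac{v_n}w\nabla w\to0\quad\text{in }L^2(O),$$

and so $a_n\nabla v_n\rightharpoonup\theta_*\gamma(w)\nabla w$. Passing to the limit in (2.2) gives

$$\int_O\theta_*\gamma(w)\nabla w\cdot\nabla\varphi=\int_O(1-\theta_*)\,g(B(w))\,\varphi\qquad\forall\varphi\in C_c^1(O).$$

Testing (4.4) with $\gamma(w)\varphi$ produces the same right side, because $\gamma(w)\,w\,q(B)=g(B)$. Subtracting the two identities, we find

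$$\theta_*\,\gamma'(w)\,|\nabla w|^2=0\quad\text{a.e. in }O .$$

All three factors are positive, which is a contradiction. ∎

The obstruction comes from the nonlinearity. For $f(u)=u$ one has $G(w)=(\sqrt V-|w|)_+^2$, and $\gamma=\sqrt V$ is constant. The formula for the charge then reduces to a saddle point formula of the classical type [4, 5].

## 5 Conclusion

For a blocking collector at high contrast, the attainable distributions of material and electrolyte potential are exactly those that obey a Hardy inequality. This turns electrode topology optimization into a linear program and gives the maximal charge at every voltage, with or without a volume constraint. The dual formula also bounds the charge of every design at finite contrast, so it can be used to assess computed structures. In slabs and in annuli with an outer collector, the optimum is explicit. With free volume, approaching it there requires potentials that oscillate at vanishing scales.

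Three questions remain open: the exact optimum at finite contrast, the loss caused by a positive perimeter weight, and the exact value for an absorbing collector within the interval of Theorem 3.3.
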